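# Sharp Observer Gain Bounds for Linear Time-Varying and Nonlinear Systems with a Fixed Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-varying system is uniformly detectable if some bounded observer gain makes the error dynamics uniformly exponentially stable. This work asks how large the bound has to be. Consider a system of order $n$ with $\|A(t)\|\le a$ and a constant output matrix with $p$ orthonormal rows. If it is detectable, then every bound larger than $a\max\{2,n/p\}$ suffices, however weakly the system is observable. The constant is sharp for all $p<n$. For gain bounds above $2a$, the infimum of the achievable Bohl exponents is computed exactly. It is limited only by unobservable modes and by Liouville's formula. The gains use a finite preview of the coefficients, and no such universal bound holds without preview. For autonomous nonlinear systems and gain bounds above the corresponding threshold, the same formula gives the optimal local convergence rate of causal observers near a compact invariant set.

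## 1. Introduction

Detectability guarantees the existence of an observer, but it gives no information on the size of the observer gain. In this work, the system

$$\dot x=A(t)x,\qquad y=C(t)x,\qquad t\ge 0, \tag{1.1}$$

with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^p$ is considered together with the observer $\dot{\hat x}=A(t)\hat x+L(t)[y-C(t)\hat x]$. The estimation error $e=x-\hat x$ obeys

$$\dot e=[A(t)-L(t)C(t)]\,e. \tag{1.2}$$

The goal is to find out for which $\ell$ a gain with $\|L(t)\|\le\ell$ can make (1.2) uniformly exponentially stable, and which decay rate it can achieve.

The question matters when a few sensors have to track many unstable modes, as in data assimilation and in the synchronization of chaotic systems. Experience with constant gains suggests two effects. The gain should blow up as observability degenerates, and it may grow exponentially with the number of unstable modes per sensor. For time-varying gains, neither effect occurs.

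### 1.1. Related Work and Contribution

Frank and Zhuk [10] construct an observer that requires at least as many measurements as there are non-negative Lyapunov exponents. Tranninger, Seeber, Steinberger, Horn and Pötzsche [19] remove this requirement by solving a Riccati equation on the unstable subspace. Their simulations suggest that any number of sensors suffices for the Lorenz'96 model. This raises the question of how much gain is unavoidable when the number of sensors is reduced.

Without a gain constraint, uniform complete observability permits arbitrary decay rates, see Ikeda, Maeda and Kodama [11]. In the dual setting, Bohl exponents and dichotomy spectra are assigned in [1, 2]. The gains in these constructions depend on lower bounds for the Gramians. For time-invariant systems, Summers and Ruths [18] show that the optimal feedback cost can be exponential in the number of unstable modes per actuator. Quan and Wang [15] study optimal overshoot constants for unconstrained constant gains.

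It is known from work on Brockett's problem [6, 14] that time-varying gains can achieve more than constant ones. Constrained bilinear systems with constant drift are studied through control sets by Colonius and Kliemann [8]. The trace is the only obstruction to stabilization by rotation [9], but that method uses large skew-symmetric terms, which are generally not output injections.

The closest result in terms of method is due to Bochi and Morris [4, Theorem 3]. For a compact set of invertible matrices without a dominated splitting, small perturbations bring the lower spectral radius arbitrarily close to the bound given by the determinant. The underlying idea is to send an expanded direction into a contracted one. It goes back to Millionshchikov and Mañé, and its exterior power form is due to Bochi and Viana [5]. This idea is used in Lemma 3.4 below. In the present problem, however, the coefficient $A(t)$ is prescribed, only output injection is available, and observability may degenerate over time.

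For a constant $C$ with orthonormal rows and $\|A(t)\|\le a$, the contributions are as follows.

1. For $\ell>2a$, the optimal Bohl exponent of (1.2) is determined without any observability assumption (Theorem 4.1). For a uniformly completely observable system it equals
$$\frac{\beta^{\mathrm s}(\operatorname{tr}A)-p\ell}{n},$$
where $\beta^{\mathrm s}(\operatorname{tr}A)$ is the upper Bohl exponent of the trace. In particular, if such a system does not expand volume on average, then every $\ell>2a$ suffices, for any order and even with one sensor.
2. Every detectable system admits a stabilizing gain for each $\ell>a\max\{2,n/p\}$ (Theorem 4.2). For $p<n$, both this constant and the threshold $2a$ are sharp (Proposition 4.3).
3. The gains use the coefficients over a finite future window. Without preview, there is no bound in terms of $a$, $n$ and $p$ alone (Proposition 4.5).
4. For autonomous nonlinear systems, the formula gives the optimal local rate of causal observers near a compact invariant set (Theorem 5.1).

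Section 2 collects the required tools, and Section 3 proves the rate formula for compact families of systems. Sections 4 and 5 apply it to linear and nonlinear observers. Section 6 contains examples, including one in which the cost of a small gain reappears as overshoot. Section 7 concludes.

*Notation:* The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_*$ is their sum. The $i$-th exterior power of $X$ is $\Lambda^iX$, so that $\|\Lambda^iX\|=\sigma_1\cdots\sigma_i$. For a map between Euclidean spaces of equal dimension, $|\det X|$ is the product of the singular values.

## 2. Preliminaries

The following assumptions are imposed on (1.1).

- **(a1)** $A$ is measurable and $\|A(t)\|\le a$.
- **(a2)** $C$ is bounded and uniformly continuous.
- **(a3)** There are a unit vector $c$ and a constant $\kappa>0$ such that $\kappa|c^{\mathsf T}x|\le\|C(t)x\|$ for all $t$ and $x$.

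Assumption (a3) says that one fixed direction is always measured. It holds if $C(t)$ has a constant non-zero row. For a constant $C\ne0$, it holds with $\kappa=\|C\|$.

The upper Bohl exponent $\beta(L)$ of (1.2) is the infimum of all $\gamma$ for which the transition matrix satisfies $\|X(t,s)\|\le Ke^{\gamma(t-s)}$ for some $K$ and all $t\ge s\ge0$. It is the right end point of the dichotomy spectrum. Uniform exponential stability is equivalent to $\beta(L)<0$. For a bounded scalar function $q$, the corresponding quantity is

$$\beta^{\mathrm s}(q)=\lim_{H\to\infty}\limsup_{t\to\infty}\frac1H\int_t^{t+H}q(s)\,ds .$$

**Definition 2.1 (optimal rate and minimal gain).** Given $\ell\ge0$, a gain is *admissible* if it is measurable and $\|L(t)\|\le\ell$. Set

$$\beta^\star(\ell)=\inf_{L\text{ admissible}}\beta(L),\qquad \ell^\star=\inf\{\ell\ge0:\beta^\star(\ell)<0\}.$$

System (1.1) is *detectable* if $\ell^\star<\infty$.

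This is uniform exponential detectability as in [19]. The system is *uniformly completely observable* if there are $T_0,\alpha>0$ such that every solution of (1.1) satisfies $\int_t^{t+T_0}\|y(s)\|^2ds\ge\alpha\|x(t)\|^2$ for all $t\ge0$.

### 2.1. Compact Families of Systems

The linear and the nonlinear problem are treated together by means of the following notion.

**Definition 2.2 (compact family).** A compact family consists of a continuous flow $(\theta_t)_{t\in\mathbb R}$ on a compact metric space $\Omega$ and of pairs $(A_\omega,C_\omega)$, $\omega\in\Omega$, defined on $\mathbb R$, with these properties:

1. The pairs satisfy (a1)–(a3) with common $a$, $c$ and $\kappa$.
2. $A_{\theta_s\omega}(t)=A_\omega(t+s)$ and $C_{\theta_s\omega}(t)=C_\omega(t+s)$.
3. $A_\omega$ depends continuously on $\omega$ in the weak\* topology of $L^\infty$, and $C_\omega$ does so in the locally uniform topology.

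Let $X_{\omega,L}(t,s)$ be the transition matrix of $A_\omega-LC_\omega$, and let $\Phi_\omega=X_{\omega,0}$. With $b=a+\ell\max_\omega\|C_\omega(0)\|$, admissible gains satisfy $\|X_{\omega,L}(t,s)\|\le e^{b|t-s|}$.

The admissible gains on a bounded interval form a weak\* compact metrizable set, and $X_{\omega,L}(t,s)$ is jointly continuous in $(\omega,L)$. The latter follows from the Arzelà–Ascoli theorem by passing to the limit in the integral equation. Hence

$$\varphi_T(\omega)=\min_{L\text{ admissible}}\ln\|X_{\omega,L}(T,0)\|$$

is continuous.

A family of Borel functions $g_T$ with $|g_T|\le\mathrm{const}\cdot T$ is called *subadditive* if $g_{T+S}\le g_T+g_S\circ\theta_T$. Concatenating gains shows that $\varphi_T$ is subadditive. Define

$$\beta_\Omega(\ell)=\lim_{T\to\infty}\frac1T\max_\Omega\varphi_T .$$

**Proposition 2.3 (subadditive ergodic theorems).** *Let $g_T$ be subadditive.*

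1. *For every ergodic invariant probability measure $\mu$, the functions $g_T/T$ converge $\mu$-almost everywhere and in $L^1$ to a constant $\bar g(\mu)$.*
2. *If $g_T(\omega)$ is continuous in $(T,\omega)$, then $\lim_{T\to\infty}T^{-1}\max_\Omega g_T=\max_\mu\bar g(\mu)$, where $\mu$ ranges over the ergodic measures.*

Item 1 is Kingman's theorem [12]. Item 2 is due to Schreiber [16] and to Sturman and Stark [17]. The maximum is attained because $\mu\mapsto\inf_TT^{-1}\int g_T\,d\mu$ is affine and upper semicontinuous on the invariant measures.

To associate a family with (1.1), extend the coefficients by $A(t)=0$ and $C(t)=C(0)$ for $t<0$. By (a1) and (a2), the time shifts of this pair have compact closure. The *hull* of (1.1) is the set of all limits of shifts by times $t_j\to+\infty$. With the shift flow, it is a compact family.

**Lemma 2.4 (reduction to the hull).** *If $\Omega$ is the hull of (1.1), then $\beta^\star(\ell)=\beta_\Omega(\ell)$ for all $\ell\ge0$. The value $\beta^\star(\ell)$ is unchanged if only smooth gains are allowed.*

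The proof is deferred to Appendix A.

## 3. The Optimal Rate of a Compact Family

### 3.1. Two Obstructions

The unobservable subspace and its complement are

$$N(\omega)=\{x: C_\omega(t)\Phi_\omega(t,0)x=0\text{ for all }t\in\mathbb R\},\qquad E(\omega)=N(\omega)^\perp .$$

By (a3), $c\in E(\omega)$. The space $E(\omega)$ is the range of the Gramian

$$\int_{\mathbb R}e^{-(2a+1)|t|}\,\Phi_\omega^{\mathsf T}(t,0)C_\omega^{\mathsf T}(t)C_\omega(t)\Phi_\omega(t,0)\,dt,$$

which is continuous in $\omega$. Hence the orthogonal projection $\Pi(\omega)$ onto $E(\omega)$ is Borel.

For every gain, $X_{\omega,L}(T,0)$ agrees with $\Phi_\omega(T,0)$ on $N(\omega)$ and maps this space onto $N(\theta_T\omega)$. The transition matrix is therefore block triangular with respect to $N\oplus E$. Its second diagonal block is

$$\bar X_{\omega,L}(T)=\Pi(\theta_T\omega)X_{\omega,L}(T,0)\big|_{E(\omega)} .$$

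These blocks compose like transition matrices, and $\|\bar X_{\omega,L}(T)^{\pm1}\|\le e^{bT}$. Their singular values are Borel in $\omega$ and continuous in $L$. Consequently, all minima over admissible gains below are attained and are Borel in $\omega$.

For an ergodic measure $\mu$, the following quantities are almost everywhere constant:

$$m_\mu=\dim E(\omega),\qquad
\lambda_\mu=\lim_{T\to\infty}\frac1T\ln\big\|\Phi_\omega(T,0)|_{N(\omega)}\big\|,\qquad
d_\mu=\lim_{T\to\infty}\frac1T\ln|\det\bar X_{\omega,0}(T)|.$$

Here $\lambda_\mu=-\infty$ if $m_\mu=n$. Thus $\lambda_\mu$ is the largest unobservable Lyapunov exponent, and $d_\mu$ is the sum of the observable ones. With $\nu_\mu=\int\|C_\omega(0)\|_*\,d\mu\ge\kappa$, let

$$\beta_\mu(\ell)=\max\Big\{\lambda_\mu,\ \frac{d_\mu-\ell\nu_\mu}{m_\mu}\Big\}. \tag{3.1}$$

The first term cannot be changed by any gain. The second comes from Liouville's formula. Since the block on $N$ does not depend on $L$,

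$$\ln|\det\bar X_{\omega,L}(T)|=\ln|\det\bar X_{\omega,0}(T)|-\int_0^T\operatorname{tr}(LC_\omega)\,dt .$$

Moreover, $\operatorname{tr}(LC)\le\ell\|C\|_*$, with equality for $L=\ell VU^{\mathsf T}$ if $C=U\Sigma V^{\mathsf T}$ is a reduced singular value decomposition. By Birkhoff's theorem,

$$\lim_{T\to\infty}\frac1T\min_L\ln|\det\bar X_{\omega,L}(T)|=d_\mu-\ell\nu_\mu\qquad\mu\text{-almost everywhere}. \tag{3.2}$$

Above an explicit threshold, there is no further obstruction.

**Theorem 3.1 (optimal rate of a family).** *For a compact family, $\beta_\Omega(\ell)\ge\beta_\mu(\ell)$ for all $\ell\ge0$ and all ergodic $\mu$. If $\kappa\ell>2a$, then*

$$\beta_\Omega(\ell)=\max_{\mu\text{ ergodic}}\beta_\mu(\ell).$$

**Remark 3.2.** Replacing $A$ by $A-sI$ subtracts $s$ from both sides. In the condition $\kappa\ell>2a$, the number $a$ may therefore be replaced by a bound on $\|A(t)-sI\|$ for any constant $s$.

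The proof has two ingredients. First, an admissible gain can steer any observable direction to any other. Second, this ability suffices to equalize all observable growth rates.

### 3.2. Steering of Directions

**Lemma 3.3 (steering).** *Let $\kappa\ell>2a$ and let $\mu$ be ergodic. For $\tau\in\mathbb N$, let $G_\tau$ be the set of all $\omega$ such that for every $u\in E(\omega)$ there are admissible gains $L,L'$ with*

$$X_{\omega,L}(\tau,0)u\in\mathbb Rc,\qquad X_{\omega,L'}(-\tau,0)u\in\mathbb Rc .$$

*Then $G_\tau$ is Borel, and $\mu(G_\tau)\to1$ as $\tau\to\infty$.*

*Proof.* The pairs $(\omega,u)\in\Omega\times\mathbb R^n$ for which such gains exist form a closed set, by compactness of the set of gains. It therefore suffices to test $u=\Pi(\omega)q$ with $q\in\mathbb Q^n$, and $G_\tau$ is Borel.

The backward condition is the forward condition for the reversed family $(-A_\omega(-t),C_\omega(-t))$. It remains to show that, for almost every $\omega$, the forward condition holds for all large $\tau$.

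*Step 1: future outputs suffice.* Let $N^+(\omega)$ be the space of initial states whose output vanishes on $[0,\infty)$. The states whose output vanishes on $[-j,\infty)$ form a subspace of $N^+(\omega)$ of dimension $\dim N^+(\theta_{-j}\omega)$. By invariance of $\mu$, the two dimensions have the same distribution, so they agree almost everywhere. Letting $j\to\infty$ gives $N^+(\omega)=N(\omega)$ almost everywhere. Fix such an $\omega$ and drop it from the notation.

*Step 2: an amplifying gain.* Choose $\rho>a$ with $\ell_1:=(a+\rho)/\kappa<\ell$. By (a3), the minimum norm solution $z(t)$ of $C^{\mathsf T}(t)z=\kappa c$ exists, is measurable, and has norm at most one. The gain $L^+=\kappa^{-1}(Ac-\rho c)z^{\mathsf T}$ has norm at most $\ell_1$ and gives

$$A^+:=A-L^+C=A(I-cc^{\mathsf T})+\rho\,cc^{\mathsf T}.$$

In particular, $e^{\rho t}c$ solves $\dot x=A^+x$.

Any absolutely continuous curve with

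$$\|\dot x-A^+x\|\le(\ell-\ell_1)\|Cx\| \tag{3.3}$$

solves the error equation for some admissible gain. Indeed, take $L=L^++(A^+x-\dot x)(Cx)^{\mathsf T}/\|Cx\|^2$ where $Cx\ne0$, and $L=L^+$ elsewhere.

Writing $x=\xi c+w$ with $w\perp c$, the equation $\dot x=A^+x$ reads

$$\dot\xi=\rho\xi+c^{\mathsf T}Aw,\qquad\dot w=(I-cc^{\mathsf T})Aw .$$

Hence $\|w(t)\|\le e^{at}\|w(0)\|$, and $e^{-\rho t}\xi(t)$ has a finite limit $\xi_\infty$. If $\xi_\infty\ne0$, then $\|w\|/|\xi|\to0$.

*Step 3: approaching the line $\mathbb Rc$.* Let $u\in E$ be a unit vector and let $x$ solve $\dot x=A^+x$, $x(0)=u$. If $Cx$ vanished on $[0,\infty)$, then $x$ would solve $\dot x=Ax$, contrary to Step 1. Thus $Cx$ is bounded away from zero on some interval $[t_1,t_2]$.

Let $\chi$ increase linearly from $0$ to $1$ on this interval and be constant on either side. The curve $x+\delta\chi e^{\rho t}c$ has defect $\delta\dot\chi e^{\rho t}c$, so it satisfies (3.3) for small $|\delta|$. After $t_2$ it solves $\dot x=A^+x$ with limit $\xi_\infty+\delta$, which can be chosen non-zero.

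This gives an admissible gain, equal to $L^+$ after $t_2$, and a time $t_3\ge t_2$ such that the solution starting at $u$ satisfies

$$(1+a)\|w\|<\kappa(\ell-\ell_1)|\xi|\quad\text{on }[t_3,t_3+1]. \tag{3.4}$$

With the same gain, (3.4) holds for all initial states near $u$.

*Step 4: reaching the line.* For any of these solutions, put $s=t-t_3\in[0,1]$ and $\tilde x=\xi c+(1-s)w$. Then

$$\dot{\tilde x}-A^+\tilde x=-w+s\,cc^{\mathsf T}Aw .$$

By (3.4) and (a3), $\tilde x$ satisfies (3.3). It reaches $\mathbb Rc$ at time $t_3+1$, and $L^+$ keeps it there. Finitely many neighborhoods cover the unit sphere of $E$, so every sufficiently large $\tau$ works for all $u$. ∎

Concatenating a forward and a backward gain yields the following consequence. If $\omega$ and $\theta_{2\tau}\omega$ belong to $G_\tau$, then for all non-zero $u\in E(\omega)$ and $v\in E(\theta_{2\tau}\omega)$ some admissible gain satisfies

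$$\bar X_{\omega,L}(2\tau)\,u\in\mathbb Rv. \tag{3.5}$$

Weak observability increases the time $\tau$, but it does not affect the size of the gain.

### 3.3. Equalization of Growth Rates

For an invertible map $X$ between $m$-dimensional Euclidean spaces, define

$$J_i(X)=\ln\|\Lambda^iX\|-\frac im\ln|\det X|,\qquad J(X)=\sum_{i=1}^{m-1}J_i(X).$$

Each $J_i$ is subadditive under composition, and $0\le J_i\le i\ln(\sigma_1/\sigma_m)$. For $m\ge2$, one can therefore choose an index $i(X)\in\{1,\dots,m-1\}$ with

$$\ln\frac{\sigma_{i(X)}}{\sigma_{i(X)+1}}\ge\frac{J(X)}{m^3}. \tag{3.6}$$

The next lemma is a singular value version of the interchange argument of [4, 5].

**Lemma 3.4 (interchange).** *Let $X_1,Y,X_2$ be composable invertible maps between Euclidean spaces of dimension $m\ge2$, with $i(X_1)\le i(X_2)$ and $\|Y^{\pm1}\|\le e^D$. Suppose that $Y$ maps the first left singular vector $u$ of $X_1$ to a multiple of the last right singular vector $v$ of $X_2$. Then*

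$$J(X_2YX_1)\le J(X_1)+J(X_2)-\frac{\min\{J(X_1),J(X_2)\}}{m^3}+m^2D+\ln2 .$$

*Proof.* Let $i=i(X_1)$, and let $\sigma_j$ and $\sigma_j'$ be the singular values of $X_1$ and $X_2$. Split the range of $\Lambda^iX_1$ into the $i$-vectors of the form $u\wedge\zeta$ and their orthogonal complement.

The component of $\Lambda^iX_1$ in the complement has norm $\sigma_2\cdots\sigma_{i+1}$. The other component is mapped by $\Lambda^iY$ to $i$-vectors of the form $v\wedge\zeta'$. On these, $\Lambda^iX_2$ has norm $\sigma_1'\cdots\sigma_{i-1}'\sigma_m'$. Hence

$$\|\Lambda^i(X_2YX_1)\|\le e^{iD}\,\|\Lambda^iX_1\|\,\|\Lambda^iX_2\|\Big(\frac{\sigma_{i+1}}{\sigma_1}+\frac{\sigma_m'}{\sigma_i'}\Big).$$

By (3.6) and $i\le i(X_2)$, the two fractions are at most $e^{-J(X_1)/m^3}$ and $e^{-J(X_2)/m^3}$, respectively. Since $|\det Y|\ge e^{-mD}$, this gives

$$J_i(X_2YX_1)\le J_i(X_1)+J_i(X_2)+2iD+\ln2-\frac{\min\{J(X_1),J(X_2)\}}{m^3}.$$

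For $j\ne i$, subadditivity gives $J_j(X_2YX_1)\le J_j(X_1)+J_j(X_2)+2jD$. Summation proves the claim. ∎

**Proposition 3.5 (equalization).** *Let $\kappa\ell>2a$, let $\mu$ be ergodic, and put $h_T(\omega)=\min_L\ln\|\bar X_{\omega,L}(T)\|$. Then $\bar h(\mu)=(d_\mu-\ell\nu_\mu)/m_\mu$.*

*Proof.* Write $m=m_\mu$. For $m=1$ the claim is (3.2), so let $m\ge2$. For $\varepsilon\ge0$, define

$$V_\varepsilon(X)=\ln|\det X|+\varepsilon J(X),\qquad\psi_T^\varepsilon(\omega)=\min_LV_\varepsilon\big(\bar X_{\omega,L}(T)\big).$$

The family $\psi_T^\varepsilon$ is subadditive. Denote the limit of $\psi_T^\varepsilon/T$ by $\psi(\varepsilon)$. Since $0\le J(\bar X_{\omega,L}(T))\le m^2bT$, the function $\psi$ is non-decreasing and continuous. By (3.2), $\psi(0)=d_\mu-\ell\nu_\mu$. Furthermore,

$$V_0(X)\le m\ln\|X\|=\ln|\det X|+mJ_1(X)\le V_m(X),$$

so $\psi(0)\le m\bar h(\mu)\le\psi(m)$. It suffices to prove that $\psi$ is constant.

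Suppose it is not. Then $\psi(\varepsilon)<\psi(\varepsilon')$ for some $0<\varepsilon<\varepsilon'$. Choose $\eta,\delta>0$ such that

$$\psi(\varepsilon')-\psi(\varepsilon)-2\delta\ge(\varepsilon'-\varepsilon)\eta,\qquad4\delta<\varepsilon\eta/m^3. \tag{3.7}$$

Fix $\tau$ with $\mu(G_\tau)>1-1/(4m)$. For $T>0$, consider $m$ windows of length $T$ separated by gaps of length $2\tau$, and put $\omega_j=\theta_{j(T+2\tau)}\omega$ for $0\le j<m$.

With probability greater than $1/2$, all points $\omega_j$ and $\theta_T\omega_j$ lie in $G_\tau$. By Proposition 2.3 and invariance of $\mu$, each of the inequalities

$$\psi_T^\varepsilon(\omega_j)\le(\psi(\varepsilon)+\delta)T,\qquad
\psi_T^{\varepsilon'}(\omega_j)\ge(\psi(\varepsilon')-\delta)T,\qquad
\psi_{2T+2\tau}^\varepsilon(\omega_j)\ge2(\psi(\varepsilon)-\delta)T$$

holds with probability tending to one as $T\to\infty$. For every large $T$, some $\omega$ therefore meets all these conditions.

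Let $X_j$ be a map attaining the minimum $\psi_T^\varepsilon(\omega_j)$. Then

$$(\varepsilon'-\varepsilon)J(X_j)=V_{\varepsilon'}(X_j)-V_\varepsilon(X_j)\ge\big(\psi(\varepsilon')-\psi(\varepsilon)-2\delta\big)T,$$

and hence $J(X_j)\ge\eta T$ for all $j$.

The $m$ indices $i(X_j)$ lie in $\{1,\dots,m-1\}$, so they cannot decrease strictly. Choose $j$ with $i(X_j)\le i(X_{j+1})$. By (3.5), an admissible gain on the gap between these two windows produces a map $Y$ as in Lemma 3.4, with $D=2b\tau$. Consequently,

$$2(\psi(\varepsilon)-\delta)T\le V_\varepsilon(X_{j+1}YX_j)\le2(\psi(\varepsilon)+\delta)T-\frac{\varepsilon\eta T}{m^3}+mD+\varepsilon(m^2D+\ln2).$$

Since $D$ does not depend on $T$, this contradicts (3.7) for large $T$. ∎

### 3.4. Proof of Theorem 3.1

Fix an ergodic $\mu$ and put $g_T(\omega)=\ln\|\Phi_\omega(T,0)|_{N(\omega)}\|$. The block triangular form gives $\varphi_T\ge\max\{g_T,h_T\}$. Together with (3.2) and $\|X\|^m\ge|\det X|$, this shows $\bar\varphi(\mu)\ge\beta_\mu(\ell)$ for every $\ell$.

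Now let $\kappa\ell>2a$. If $m_\mu=n$, equality follows directly from Proposition 3.5. Otherwise, fix $T$ and use a gain attaining $h_T$ on each of $k$ consecutive windows of length $T$.

On each window, the off-diagonal block of the transition matrix has norm at most $e^{bT}$. Rescale the $N$-component by $e^{-2bT}$ at all window end points. The off-diagonal block then has norm at most $e^{-bT}\le\|\bar X\|$, and the diagonal blocks are unchanged. Therefore

$$\varphi_{kT}(\omega)\le2bT+\sum_{j=0}^{k-1}\Big(\ln2+\max\{g_T,h_T\}(\theta_{jT}\omega)\Big).$$

Integrate, divide by $kT$, and let first $k\to\infty$ and then $T\to\infty$. This gives $\bar\varphi(\mu)\le\max\{\lambda_\mu,\bar h(\mu)\}=\beta_\mu(\ell)$. Both assertions now follow from item 2 of Proposition 2.3. ∎

## 4. Uniform Detectability with a Prescribed Gain Bound

The results of Section 3 are now applied to system (1.1). Throughout this section, $\mu$ ranges over the ergodic measures on its hull.

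**Theorem 4.1 (optimal Bohl exponent).** *Let (a1)–(a3) hold and let $\kappa\ell>2a$. Then*

$$\beta^\star(\ell)=\max_\mu\ \max\Big\{\lambda_\mu,\ \frac{d_\mu-\ell\nu_\mu}{m_\mu}\Big\}.$$

*If, in addition, the system is uniformly completely observable, then*

$$\beta^\star(\ell)=\frac1n\,\beta^{\mathrm s}\big(\operatorname{tr}A-\ell\|C\|_*\big). \tag{4.1}$$

*Proof.* The first formula follows from Lemma 2.4 and Theorem 3.1.

The observability inequality passes to the hull by continuity, so $N(\omega)=\{0\}$ in the second case. Hence $n\beta_\mu(\ell)=\bar g(\mu)$ for the continuous additive family

$$g_T(\omega)=\int_0^T\big(\operatorname{tr}A_\omega-\ell\|C_\omega\|_*\big)\,dt .$$

By the definition of the hull, $\max_\Omega g_T=\limsup_{t\to\infty}\int_t^{t+T}(\operatorname{tr}A-\ell\|C\|_*)\,ds$. Item 2 of Proposition 2.3 gives (4.1). ∎

For a time-invariant system, the hull is a single point. The same gain can then be used on every window, so periodic gains approach the optimal rate.

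**Theorem 4.2 (minimal gain).** *Let (a1)–(a3) hold, let (1.1) be detectable, and put $\ell_{\mathrm{vol}}=\sup_\mu d_\mu/\nu_\mu$. Then*

$$\ell_{\mathrm{vol}}\le\ell^\star\le\max\{2a/\kappa,\ \ell_{\mathrm{vol}}\}.$$

*In particular, if $C$ is constant with $p$ orthonormal rows, then*

$$\ell^\star\le a\max\{2,\ n/p\}. \tag{4.2}$$

*Proof.* Suppose that $\beta^\star(\ell)<0$. The lower bound in Theorem 3.1 gives $\lambda_\mu<0$ and $d_\mu<\ell\nu_\mu$ for every $\mu$. This proves $\ell_{\mathrm{vol}}\le\ell^\star$, and it shows that detectability forces all $\lambda_\mu$ to be negative.

If $\ell>\max\{2a/\kappa,\ell_{\mathrm{vol}}\}$, then $\beta_\mu(\ell)<0$ for every $\mu$. The maximum in Theorem 4.1 is attained, so $\beta^\star(\ell)<0$.

For orthonormal rows, $\kappa=1$, $\nu_\mu=p$ and $d_\mu\le m_\mu a\le na$. ∎

**Proposition 4.3 (sharpness).** *Let $1\le p<n$, $a>0$ and $C=[I_p\ \ 0]$. For every $\ell<a\max\{2,n/p\}$ there is a constant matrix $A$ with $\|A\|\le a$ such that $(A,C)$ is observable and $\beta^\star(\ell)>0$. For $\ell<2a$, it can be chosen such that (4.1) fails.*

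*Proof.* The matrices $A$ for which $(A,C)$ is observable are dense in the ball $\|A\|\le a$. If $\ell<na/p$, choose one near $aI$. Then $\operatorname{tr}A>p\ell$, and Liouville's formula gives $\beta^\star(\ell)>0$.

If $\ell<2a$, choose one within distance $\delta$ of $\operatorname{diag}(-aI_p,aI_{n-p})$. Split the error as $e=(e_1,e_2)$ accordingly and let $r=\|e_1\|/\|e_2\|$. Fix $\eta\in(0,1)$. For any admissible gain, as long as $r\le\eta$,

$$\frac d{dt}\ln\|e_2\|\ge a-\ell\eta-2\delta .$$

If also $r\ge\eta/2$, then

$$\frac d{dt}\ln r\le\ell-2a+\ell\eta+2\delta+4\delta/\eta .$$

The last expression is negative if first $\eta$ and then $\delta$ is chosen small. A solution starting with $r=0$ thus satisfies $r\le\eta$ for all times. Hence $\beta^\star(\ell)\ge a-\ell\eta-2\delta$, which is arbitrarily close to $a$. The right-hand side of (4.1) is at most $(1-2p/n)a+\delta$. ∎

**Remark 4.4 (subspace observers).** The gains in [19] have the form $L=\bar QL_1$, where the orthonormal columns of $\bar Q(t)$ span an invariant subspace with coefficient matrix $B_1(t)$. This subspace remains invariant under (1.2). For orthonormal output rows, Liouville's formula shows that stability requires $p\ell>\beta^{\mathrm s}(\operatorname{tr}B_1)$.

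An unrestricted gain can also use the volume contraction of the observable stable modes. For example, let $p=1$, let $n$ be even, and take an observable pair with $\|A\|\le a$ and $A$ close to $\operatorname{diag}(aI_{n/2},-aI_{n/2})$. Then $\ell^\star\le2a$, whereas a gain confined to the unstable subspace needs a norm of at least about $na/2$.

The gains constructed in Appendix A depend on the coefficients over the whole current window. This preview cannot be dropped. A design rule is called *causal* if, for every $t$, the gain on $[0,t)$ depends only on the coefficients on $[0,t)$.

**Proposition 4.5 (necessity of preview).** *Consider the systems*

$$A(t)=\begin{bmatrix}0&\sigma(t)\\0&1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},$$

*with piecewise constant $\sigma(t)\in\{-1,1\}$. For every $\ell$ and every causal rule producing gains bounded by $\ell$, there is a uniformly completely observable system of this form for which the rule gives $\beta(L)\ge3/4$. Nevertheless, $\ell^\star\le2\sqrt2$ for this system.*

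*Proof.* Write $L=(l_1,l_2)^{\mathsf T}$, start at $e(0)=(0,1)^{\mathsf T}$, and put $r=e_1/e_2$. Then

$$\dot r=\sigma-(l_1+1)r+l_2r^2,\qquad\dot e_2=(1-l_2r)e_2 .$$

Let $r_0=1/(4\ell+2)$ and $h=r_0/2$. For $|r|\le r_0$, one has $|\dot r-\sigma|\le1/2$.

On $[jh,(j+1)h)$, set $\sigma=-1$ if $r(jh)\ge0$ and $\sigma=1$ otherwise. Causality makes this recursion well defined. In each step, $r$ moves in the direction $\sigma$ by at most $3r_0/4$. By induction, $|r|\le3r_0/4$ for all times, and so $\dot e_2\ge\frac34e_2$.

Every interval of length $2h$ contains a full step, on which the system is one of two observable constant pairs. The system is therefore uniformly completely observable. It is detectable by (4.1), and (4.2) applies with $a=\sqrt2$. ∎

## 5. Nonlinear Observer Design

For an autonomous system, the preview can be computed from the current estimate. Consider

$$\dot x=f(x),\qquad y=Cx,$$

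with $f\in C^1$ and a constant $C\ne0$. Let $\mathcal K$ be a compact set that is invariant under the flow $\theta_t$ in both time directions. As in [10, 19], the observer is

$$\dot{\hat x}=f(\hat x)+L(t,\hat x)\,[y-C\hat x], \tag{5.1}$$

where $L$ is continuous and locally Lipschitz in $\hat x$. The observer has *local rate* $\gamma<0$ if there are $K,r>0$ such that

$$\|e(t)\|\le Ke^{\gamma(t-t_0)}\|e(t_0)\|\qquad(t\ge t_0\ge0)$$

whenever $x(t_0)\in\mathcal K$ and $\|e(t_0)\|\le r$.

The linearizations $A_x(t)=Df(\theta_tx)$ form a compact family over $\mathcal K$ with $a=\max_{\mathcal K}\|Df\|$ and $\kappa=\|C\|$. Thus (3.1) is defined for every ergodic measure on $\mathcal K$. It involves only trajectories of the plant, and not those of the observer.

**Theorem 5.1 (optimal local rate).** *Let $\ell\|C\|>2a$ and put $\beta_{\mathcal K}=\max_\mu\beta_\mu(\ell)$.*

1. *No observer (5.1) with $\|L\|\le\ell$ has a local rate $\gamma<\beta_{\mathcal K}$.*
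2. *For every $\gamma$ with $\beta_{\mathcal K}<\gamma<0$, there is an observer (5.1) with local rate $\gamma$ whose gain satisfies $\|L\|\le\ell$ and is periodic in $t$.*

*Proof.* By Theorem 3.1, $\beta_{\mathcal K}=\lim_{T\to\infty}T^{-1}\max_{\mathcal K}\varphi_T$. The error satisfies

$$\dot e=\Big[\int_0^1Df(x-se)\,ds-L(t,x-e)C\Big]e. \tag{5.2}$$

Suppose that the observer has local rate $\gamma$. As the initial error tends to zero, the coefficient in (5.2) converges to $Df(x)-L(t,x)C$, uniformly on $[0,T]$. The transition matrix of this limit thus has norm at most $Ke^{\gamma T}$. Hence $\varphi_T\le\ln K+\gamma T$ on $\mathcal K$, which proves item 1.

For item 2, choose $\beta_{\mathcal K}<\gamma'<\gamma''<\gamma$ and $T$ with $\max_{\mathcal K}\varphi_T<\gamma'T$. Call a gain *good* for $x\in\mathcal K$ if it is admissible, smooth, supported in $(0,T)$, and satisfies $\|X_{x,L}(T,0)\|<e^{\gamma'T}$. Truncating and mollifying a minimizer shows that every point has a good gain. By continuity and compactness, there is $\eta>0$ such that every subset of $\mathcal K$ of diameter at most $\eta$ has a common good gain.

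Convex combinations of good gains need not be good. The gains are therefore glued with shifted grids, a device familiar from Kolmogorov's superposition theorem. Choose $M>n$ with

$$(M-n)\gamma'+nb\le M\gamma'' .$$

Then choose $\delta>0$ so small that each $\theta_{jT}$, $0\le j<M$, maps subsets of $\mathcal K$ of diameter at most $\delta\sqrt n$ to sets of diameter at most $\eta$.

Let $H_j$ be the set of points having a coordinate in $\delta(\mathbb Z+j/M)$. Its complement consists of open cubes. For each such cube $Z$ meeting $\mathcal K$, choose a gain $L_{j,Z}$ that is good on $\theta_{jT}(Z\cap\mathcal K)$. For the other cubes, put $L_{j,Z}=0$. For $t\in[jT,(j+1)T]$ and $x\in Z$, define

$$\Gamma(t,x)=\chi_j(x)L_{j,Z}(t-jT),\qquad\chi_j(x)=\min\Big\{1,\frac{2M}\delta\operatorname{dist}(x,H_j)\Big\},$$

and set $\Gamma(t,x)=0$ for $x\in H_j$. The function $\Gamma$ is continuous, bounded by $\ell$, and uniformly Lipschitz in $x$.

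Each coordinate of $x$ is at distance less than $\delta/(2M)$ from $\delta(\mathbb Z+j/M)$ for at most one $j$. Hence $\chi_j(x)=1$ for all but at most $n$ indices. For every $x\in\mathcal K$, the gain $\Gamma(\cdot,x)$ therefore gives

$$\|X_{x,\Gamma(\cdot,x)}(MT,0)\|\le e^{((M-n)\gamma'+nb)T}\le e^{\gamma''MT}. \tag{5.3}$$

Let $\tilde\theta$ be the flow of a compactly supported $C^1$ vector field that equals $f$ near $\mathcal K$. Put $L(t,\hat x)=\Gamma(t,\tilde\theta_{-t}\hat x)$ for $0\le t\le MT$, and extend it periodically. This gain is continuous, because it vanishes near multiples of $MT$, and it is uniformly Lipschitz in $\hat x$.

Along a trajectory in $\mathcal K$, the gain equals $\Gamma(t-kMT,x(kMT))$ on the $k$-th period. By (5.3), the transition matrix of $Df(x)-L(t,x)C$ is bounded by $K'e^{\gamma''(t-s)}$, with $K'$ independent of the trajectory. The right-hand side of (5.2) differs from this linear part by $o(\|e\|)$, uniformly in $t$ and $x\in\mathcal K$. Variation of constants and Gronwall's inequality give the local rate $\gamma$. ∎

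## 6. Examples

**Example 6.1 (an unstable chain).** Let $n\ge2$ and consider

$$\dot x_i=x_i+x_{i+1}\quad(i<n),\qquad\dot x_n=x_n,\qquad y=x_1 .$$

Here $\|A-I\|=1$. Theorem 4.1 and Remark 3.2 give $\beta^\star(\ell)=1-\ell/n$ for $\ell>2$, and Liouville's formula gives this value as a lower bound for all $\ell$. Hence $\ell^\star=n$.

For a constant gain, the characteristic polynomial of $A-LC$ is $(s-1)^n+\sum_jl_j(s-1)^{n-j}$. If it is Hurwitz, its value at $s=2$ exceeds $2^n$. Therefore

$$\|L\|>\frac{2^n-1}{\sqrt n}.$$

This applies in particular to every stabilizing stationary Riccati gain. For $n=18$, a constant gain needs a norm above $6\cdot10^4$, while any bound above $18$ admits a periodic stabilizing gain.

The exponential cost reappears in the transient. Suppose that $\|L(t)\|\le\ell$ and $\|X(t,s)\|\le Ke^{-\alpha(t-s)}$ with $\alpha>0$. Choose $x_*$ with $Ce^{-Ar}x_*=e^{-r}q(2r)$, where $q$ is the Laguerre polynomial of degree $n-1$. The last coordinate of $x_*$ has modulus $2^{n-1}$, and $\int_0^\infty e^{-2r}q(2r)^2dr=1/2$. Variation of constants gives

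$$x_*=X(t,0)e^{-At}x_*+\int_0^tX(t,s)L(s)Ce^{-A(t-s)}x_*\,ds .$$

Letting $t\to\infty$ and applying the Cauchy–Schwarz inequality yields $K\ell\ge2^n\sqrt\alpha$.

**Example 6.2 (Lorenz'96).** Consider the model [13]

$$\dot z_i=(z_{i+1}-z_{i-2})z_{i-1}-z_i+F$$

with indices modulo $n\ge4$, and let three adjacent states be measured. Let $\mathcal K$ be a compact invariant set on which $|z_i|\le R$ for all $i$. Assume that no trajectory in $\mathcal K$ has a coordinate that vanishes identically. The variational equation is

$$\dot v_i=z_{i-1}(v_{i+1}-v_{i-2})+(z_{i+1}-z_{i-2})v_{i-1}-v_i .$$

If $v_{i-2}$, $v_{i-1}$ and $v_i$ vanish identically, then so does $z_{i-1}v_{i+1}$. By analyticity, $v_{i+1}\equiv0$. Induction around the ring gives $N(z)=\{0\}$ on $\mathcal K$.

Moreover, $\operatorname{tr}Df=-n$. The matrix $Df+I$ is a sum of three weighted cyclic shifts, so $\|Df+I\|\le4R$. By Theorem 5.1 and Remark 3.2, the optimal local rate is

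$$\beta_{\mathcal K}=-1-\frac{3\ell}n\qquad\text{for every }\ell>8R .$$

The sufficient gain depends only on the amplitude $R$, regardless of the number of unstable modes.

## 7. Conclusions and Outlook

For systems with a fixed sensor and gain bounds above $2a/\kappa$, the optimal convergence rate of an observer is determined by the unobservable modes and by the volume growth of the observable ones. In particular, the gain needed for detectability has a bound that is independent of all observability margins. This comes at the price of preview and, possibly, large transients. No estimate is given for the window length or for the nonlinear region of convergence.

Two questions remain open. Below the threshold, dominated splittings [3] can obstruct equalization, as in Proposition 4.3, and only the lower bound of Theorem 3.1 has been proved. Moreover, Proposition 4.5 excludes designs without preview, but it does not decide whether a preview length depending only on $a$, $n$ and $\ell$ suffices. It would also be useful to quantify the trade-off between gain and overshoot, for which Riccati-based observers [7, 19] provide the natural benchmark.

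## Appendix A. Proof of Lemma 2.4

Let $\omega_0$ be the extended pair $(A,C)$. The closure of all its shifts is a compact family containing the hull $\Omega$, and $\varphi_T$ is continuous on it.

Suppose that an admissible gain gives $\|X(t,s)\|\le Ke^{\gamma(t-s)}$. Then $\varphi_T(\theta_t\omega_0)\le\ln K+\gamma T$ for all $t\ge0$. By continuity, the same bound holds on $\Omega$. Hence $\beta_\Omega(\ell)\le\beta^\star(\ell)$.

Conversely, let $\gamma>\beta_\Omega(\ell)$ and choose $T$ with $\max_\Omega\varphi_T<\gamma T$. The distance from $\theta_t\omega_0$ to $\Omega$ tends to zero. Hence $\varphi_T(\theta_{jT}\omega_0)<\gamma T$ for all large $j$.

On each of these windows $[jT,(j+1)T]$, take a minimizing gain. Truncation and mollification approximate it in $L^1$ by smooth admissible gains supported in the interior of the window. A sufficiently close approximation still gives a transition matrix of norm less than $e^{\gamma T}$. Use the zero gain on the finitely many remaining windows. The concatenation is smooth and admissible, and it satisfies $\beta(L)\le\gamma$. ∎

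## References

1. B. D. O. Anderson, A. Ilchmann, and F. R. Wirth, *Stabilizability of linear time-varying systems*, Systems Control Lett., 62 (2013), pp. 747–755.
2. A. Babiarz, L. V. Cuong, A. Czornik, and T. S. Doan, *Necessary and sufficient conditions for assignability of dichotomy spectra of continuous time-varying linear systems*, Automatica, 125 (2021).
3. J. Bochi and N. Gourmelon, *Some characterizations of domination*, Math. Z., 263 (2009).
4. J. Bochi and I. D. Morris, *Continuity properties of the lower spectral radius*, Proc. Lond. Math. Soc., 110 (2015); arXiv:1309.0319.
5. J. Bochi and M. Viana, *The Lyapunov exponents of generic volume-preserving and symplectic maps*, Ann. of Math., 161 (2005).
6. R. Brockett, *A stabilization problem*, in Open Problems in Mathematical Systems and Control Theory, Springer, 1999.
7. R. S. Bucy, *The Riccati equation and its bounds*, J. Comput. System Sci., 6 (1972).
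8. F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, 2000.
9. H. Crauel, T. Damm, and A. Ilchmann, *Stabilization of linear systems by rotation*, J. Differential Equations, 234 (2007).
10. J. Frank and S. Zhuk, *A detectability criterion and data assimilation for nonlinear differential equations*, Nonlinearity, 31 (2018); arXiv:1711.05039.
11. M. Ikeda, H. Maeda, and S. Kodama, *Estimation and feedback in linear time-varying systems: A deterministic theory*, SIAM J. Control, 13 (1975).
12. J. F. C. Kingman, *Subadditive ergodic theory*, Ann. Probab., 1 (1973).
13. E. N. Lorenz, *Predictability: A problem partly solved*, in Proc. Seminar on Predictability, ECMWF, 1996.
14. L. Moreau and D. Aeyels, *Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree*, Systems Control Lett., 51 (2004).
15. C. Quan and G. Wang, *Endpoint asymptotics of optimal stabilization prefactors*, arXiv:2609.05863, 2026.
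16. S. J. Schreiber, *On growth rates of subadditive functions for semiflows*, J. Differential Equations, 148 (1998).
17. R. Sturman and J. Stark, *Semi-uniform ergodic theorems and applications to forced systems*, Nonlinearity, 13 (2000).
18. T. Summers and J. Ruths, *Performance bounds for optimal feedback control in networks*, arXiv:1707.04528, 2017.
19. M. Tranninger, R. Seeber, M. Steinberger, M. Horn, and C. Pötzsche, *Detectability conditions and state estimation for linear time-varying and nonlinear systems*, SIAM J. Control Optim., 60 (2022); arXiv:2106.13461.
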